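# The Monte Carlo price of random mini-batches in MISSO: exact covariance and sharp bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

MISSO minimizes a sum of $N$ functions by storing one Monte Carlo surrogate per function and redrawing $p$ randomly chosen surrogates at each iteration. We determine its asymptotic accuracy for a given total number of draws. We assume convergence to a nondegenerate interior minimizer, smooth surrogates, independent unbiased batches with fourth moments and nonsingular total covariance, and nondecreasing subgeometric sample sizes with summable reciprocals. We prove a central limit theorem for a weighted average of the iterates, and a matching lower bound for every deterministic weighting after a growing burn-in. For every $p<N$, the resulting excess loss is strictly larger than that of the batch method. For Monte Carlo EM with direct simulation, the covariance is at most $2-p/N$ times the batch covariance. It approaches this bound in every direction when each observation carries a small share of the missing information. For general surrogates, the sharp bound in dimension one is $1+2(N-p)/(N-1)$, and in dimension two the ratio is unbounded. A fixed cyclic order removes the loss.

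## 1 Introduction

Consider the problem

$$\min_{\theta\in\Theta}\ f(\theta)\triangleq\sum_{i=1}^N f_i(\theta),\tag{1}$$

where $\Theta\subset\mathbb R^d$ is convex, $N\ge2$, and the $f_i$ are smooth but need not be convex. Incremental EM [Neal and Hinton, 1998] and MISO [Mairal, 2015] keep a majorizing surrogate for each $f_i$ and refresh a few at a time. Karimi and Moulines [KM] replace the surrogates by Monte Carlo averages. For their algorithm, MISSO, they prove convergence of the objective values and asymptotic stationarity when the sample sizes satisfy $\sum_kM_k^{-1/2}<\infty$. They close by crediting incremental updates with a reduction of variance.

We ask how small the variance of MISSO can be, and how it compares with the batch method $p=N$ at an equal number of draws. Counting passes over the data does not answer this. With the schedule $M_k=50+k^2$ of [KM], indexed by iterations, a mini-batch run uses asymptotically $(N/p)^2$ times as many draws as a batch run with the same number of passes.

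Later work gives non-asymptotic stationarity bounds for MISSO [Karimi et al., 2022], and complexity bounds for related stochastic schemes [Bietti and Mairal, 2017, Dieuleveut et al., 2023]. These are upper bounds on orders of magnitude, and we know of no limit law for MISSO. For batch Monte Carlo EM (MCEM), Fort and Moulines [2003] showed that weighting iterates by their sample sizes gives the canonical Monte Carlo rate. We use their weights and the martingale method of Polyak and Juditsky [1992].

The closest precedent is due to Kuhn, Matias and Rebafka [2020]. For a different algorithm, mini-batch stochastic approximation EM with decreasing steps, their heuristic calculation and simulations suggest a variance inflation of $(2-\alpha)/\alpha$ per iteration, where $\alpha=p/N$. Per draw this is $2-\alpha$, so that constant is theirs. It equals $\mathbb E\tau^2/(\mathbb E\tau)^2$ for the geometric lifetime $\tau$ of a stored sample.

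In MISSO, the points at which the stored surrogates were built fluctuate on the same scale as the samples. The lifetime calculation is therefore incomplete, and its answer can be wrong in either direction. We find the exact covariance and prove that reweighting cannot improve it (Theorem 1). We then compare it with the batch covariance for general surrogates (Theorem 2), for MCEM (Theorem 3), and in extremal examples (Theorem 4).

## 2 Accuracy of MISSO for a given simulation budget

A surrogate $f_{i,\theta}$ majorizes $f_i$ and has the same value and gradient at $\theta$. It has the form $f_{i,\theta}(\vartheta)=\mathbb E\,r_{i,\theta}(z,\vartheta)$ with $z\sim p_i(\cdot,\theta)$. We write $\hat f_{i,\theta}$ for the corresponding average over a batch of draws.

**Algorithm 1 (MISSO, [KM]).** Store $\hat f_{i,\theta^0}$ for every $i$. At iteration $k\ge1$:

1. Choose a uniform $p$-element subset $I_k$ of $\{1,\dots,N\}$, independently of the past.
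2. For each $i\in I_k$, replace the stored function by $\hat f_{i,\theta^{k-1}}$, computed from $M_k$ new draws.
3. Let $\theta^k$ minimize the sum of the stored functions over $\Theta$.

Put $S_K=\sum_{k=1}^KM_k$. Apart from initialization, $K$ iterations use $B_K=pS_K$ draws. Let $U$ be a closed ball centred at $\theta^*$ and contained in the interior of $\Theta$.

**A 1.** *Each map $g_i(\theta,\vartheta)=\nabla f_{i,\theta}(\vartheta)$ is $C^2$ on $U\times U$. Moreover $\nabla f(\theta^*)=0$, $H\triangleq\nabla^2f(\theta^*)\succ0$, and the event $\mathcal E=\{\theta^k\to\theta^*\}$ has positive probability.*

**A 2.** *Given the past and $I_k$, the new batches are independent, with laws depending only on $(i,\theta^{k-1},M_k)$. For a batch of size $M$ at $\theta\in U$, the error $h=\hat f_{i,\theta}-f_{i,\theta}$ is $C^2$ on $U$. The variables $\xi=-\nabla h(\theta^*)$ and $\zeta=\sup_U\|\nabla^2h\|$ satisfy*

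$$\mathbb E\xi=0,\qquad \mathbb E(|\xi|^4+\zeta^4)\le cM^{-2},\qquad M\operatorname{Cov}(\xi)\to\Sigma_i\quad\text{as }\theta\to\theta^*,\ M\to\infty.$$

**A 3.** *The sequence $(M_k)$ is nondecreasing, $\sum_kM_k^{-1}<\infty$, and $M_{k+1}/M_k\to1$.*

A2 is a local fourth-moment analogue of assumption M3 of [KM]. It holds for direct simulation in a smooth curved exponential family whose sufficient statistics have locally bounded fourth moments and a continuous covariance. A3 covers every schedule $M_k=\lceil a+k^b\rceil$ with $a>0$ and $b>1$.

Define

$$A_i=\nabla^2f_{i,\theta^*}(\theta^*),\qquad G_i=A_i-\nabla^2f_i(\theta^*).$$

Majorization gives $G_i\succeq0$. Let $A,G,\Sigma$ be the sums over $i$, so that $A=H+G\succ0$. **We choose affine coordinates in which $\theta^*=0$ and $A=\mathrm{Id}$.** The comparisons below do not depend on this choice. Set

$$\alpha=\frac pN,\qquad \delta=\frac{N-p}{N-1},\qquad \kappa=\|H^{-1}\|,\qquad \ell=\max_i\|G_i\|.$$

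Thus $1-1/\kappa$ is the local convergence rate of the exact batch method. The number $\ell$ measures the largest contribution of one component to the gap between surrogate and objective.

### 2.1 The optimal covariance

The linearization of Algorithm 1 is

$$s_i^k=\begin{cases}G_ix^{k-1}+\xi_{i,k}&i\in I_k,\\ s_i^{k-1}&i\notin I_k,\end{cases}\qquad x^k=\sum_{i=1}^Ns_i^k.\tag{2}$$

Let $\mathcal T$ be the linear map on symmetric $Nd\times Nd$ matrices with $\mathcal T(ss^\top)=\mathbb E[s's'^\top]$, where $s'$ results from $s$ by one noiseless step of (2).

**Lemma 1.** *The powers $\mathcal T^k$ tend to zero geometrically. With independent noises $\xi_{i,k}\sim\mathcal N(0,\Sigma_i)$, recursion (2) has a centred stationary solution with covariance*

$$\Psi=(\mathrm{Id}-\mathcal T)^{-1}\big(\alpha\operatorname{diag}(\Sigma_1,\dots,\Sigma_N)\big).$$

*Proof.* See Appendix A.1. ∎

For this stationary solution, put $\Delta_i=G_ix-s_i$ and $\bar\Delta=N^{-1}\sum_i\Delta_i=-Hx/N$. Define

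$$R=\sum_i\operatorname{Cov}(\Delta_i-\bar\Delta),\qquad \Gamma=\Sigma+\delta R,\qquad V_p=NH^{-1}\Gamma H^{-1},\qquad C_p=\operatorname{Cov}(x).\tag{3}$$

These matrices are computed from $\Psi$, hence from one finite linear system. For the batch method, $V_N=NH^{-1}\Sigma H^{-1}$.

We measure the size of a real random sequence $(Y_K)$ by its truncated asymptotic risk

$$\mathcal R(Y_K)=\lim_{b\to\infty}\liminf_{K\to\infty}\mathbb E\big[\min(b,Y_K^2)\mid\mathcal E\big].$$

A lower bound on $\mathcal R$ also bounds the untruncated mean square from below.

**Theorem 1.** *Assume A1–A3.*

*(i) Conditionally on $\mathcal E$, the average $\bar\theta_K=S_K^{-1}\sum_{k=1}^KM_k\theta^k$ satisfies*

$$\sqrt{B_K}\,\bar\theta_K\Rightarrow\mathcal N(0,V_p).$$

*(ii) Suppose $\Sigma\succ0$. Let $\hat\theta_K=\sum_{k=n_K}^Kw_{K,k}\theta^k$, where $n_K\to\infty$ and the $w_{K,k}$ are any deterministic matrices with sum $\mathrm{Id}$. Then, for every $u\in\mathbb R^d$,*

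$$\mathcal R\big(\sqrt{B_K}\,u^\top\hat\theta_K\big)\ge u^\top V_pu.$$

*(iii) The last iterate satisfies $\mathcal R(\sqrt{M_K}\,u^\top\theta^K)=u^\top C_pu$.*

*Proof.* See Appendix A.2. ∎

The matrix $V_p$ does not depend on the schedule. Part (ii) therefore rules out any gain from changing the schedule within A3. It covers the last iterate, tail averages, and extrapolations with negative weights, even if the weights are tuned to the instance.

### 2.2 Comparison with the batch method

By Theorem 1(i), the limit law of $B_K(f(\bar\theta_K)-f(\theta^*))$ has mean $\frac12\operatorname{tr}(HV_p)$. For $\Sigma\ne0$, the ratio

$$\Lambda_p=\frac{\operatorname{tr}(HV_p)}{\operatorname{tr}(HV_N)}$$

is thus the factor by which mini-batches multiply the number of draws needed for a given small excess loss.

**Theorem 2.** *Assume A1–A3, $\Sigma\neq0$ and $p<N$. Then:*

*(i) $V_p\succeq V_N$ and $\Lambda_p>1$;*

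*(ii) $\big|\sqrt{\Lambda_p-1}-\sqrt{1-\alpha}\big|\le\sqrt{3\delta\kappa\ell}$;*

*(iii) $\Lambda_p\le1+2\delta\|H\|\|H^{-1}\|$. In particular, $\Lambda_p\le1+2\delta$ when $d=1$.*

*Proof.* See Appendix A.3. ∎

By (ii), every instance with small $\kappa\ell$ pays a factor close to $2-\alpha$. The next result shows that the loss comes from the random choice of indices.

**Proposition 1.** *Suppose that $p$ divides $N$ and that $I_k$ cycles through a fixed partition into blocks of size $p$. Under A1–A3, conditionally on $\mathcal E$, $\sqrt{B_K}\,\bar\theta_K\Rightarrow\mathcal N(0,V_N)$.*

*Proof.* See Appendix A.6. ∎

## 3 Applications

### 3.1 Mini-batch Monte Carlo EM

In EM, the gap $f_{i,\theta}(\vartheta)-f_i(\vartheta)$ is the Kullback–Leibler divergence between $p_i(\cdot,\theta)$ and $p_i(\cdot,\vartheta)$. Under the usual differentiation under the integral sign, its Hessian $G_i$ is the conditional covariance of the complete-data score [Louis, 1982]. Direct simulation therefore gives

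$$\Sigma_i=G_i\quad\text{for all }i.\tag{4}$$

This identity removes all dependence on the conditioning.

**Theorem 3.** *Assume A1–A3 and (4). In every dimension,*

$$(2-\alpha-4\ell)V_N\preceq V_p\preceq(2-\alpha)V_N,\qquad (1-4\ell)C_N\preceq C_p\preceq(2-\alpha)C_N.$$

*For each $p<N$, every value of $\Lambda_p$ in $(1,2-\alpha)$ occurs for a scalar Gaussian model.*

*Proof.* See Appendix A.4. ∎

Suppose that, in the original coordinates, the $G_i$ are bounded and the smallest eigenvalue of $A$ grows linearly in $N$. Then $\ell=O(1/N)$, and updating one observation at a time multiplies the optimal covariance by $2-O(1/N)$ in every direction. At equal sample size, it cannot lower the variance of the last iterate by more than a fraction $O(1/N)$.

The proof compares (2) with a Gaussian Gibbs sampler. The link between EM and Gibbs sampling is classical for convergence rates [Sahu and Roberts, 1999]. Here it yields an inequality between covariances.

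### 3.2 Quadratic surrogates

Any symmetric matrices $A_i$, $G_i\succeq0$ and $\Sigma_i\succeq0$ with $H\succ0$ arise from an instance of MISSO. Let $\Theta$ be the closed unit ball, draw $z\sim\mathcal N(0,\mathrm{Id})$ independently, and set

$$f_i(\vartheta)=\tfrac12\vartheta^\top(A_i-G_i)\vartheta,\qquad r_{i,\theta}(z,\vartheta)=f_i(\vartheta)+\tfrac12(\vartheta-\theta)^\top G_i(\vartheta-\theta)-z^\top\Sigma_i^{1/2}\vartheta.\tag{5}$$

Take $M_k=(k+1)^3$. Assumptions M1–M4 of [KM] hold, and their Theorem 1 gives asymptotic stationarity. Since $f$ is strongly convex, $\theta^k\to0$ almost surely. Thus A1–A3 hold with $\mathbb P(\mathcal E)=1$.

**Theorem 4.** *Fix $p<N$ and consider instances of the form (5).*

*(i) In dimension one, the supremum of $\Lambda_p$ is $1+2\delta$. For $p=1$ it is $3$.*

*(ii) For every even $n$ with $12\le n\le N$ and every $\kappa\ge2$, there is a two-dimensional instance with this value of $\kappa$, with $\ell\le3/(2n)$, and with*

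$$\Lambda_p\ge1+\frac{\delta\kappa}{128\,n}\ge1+\frac{\delta\kappa\ell}{192}.$$

*Proof.* See Appendix A.5. ∎

The order $\delta\kappa\ell$ allowed by Theorem 2(ii) is therefore attained, and $\Lambda_p$ is unbounded for every fixed $N\ge12$ and $p<N$.

For $n=N$, the example uses the isotropic quadratic surrogates that [KM] propose for variational inference. Those surrogates have $A_i=L\,\mathrm{Id}$ and $\|\nabla^2f_i\|\le L$, so $\ell\le2/N$. Their price is close to $2-\alpha$ when $N\gg\kappa$, and can be of order $\delta\kappa/N$ when $\kappa\gg N$. This concerns separate batches for separate indices, as in the general algorithm of [KM]. Their variational example shares one batch within $I_k$, which A2 excludes.

## 4 Conclusion

Under A1–A3 with nonsingular noise, $V_p$ is the best covariance per draw that deterministic weighting of late MISSO iterates can achieve. Uniform mini-batches always cost more draws than the batch method. The factor is below $2$ for MCEM with direct simulation, and it is unbounded for general surrogates. A cyclic order avoids the cost.

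These results concern the final Monte Carlo error, and do not limit the gains of incremental updates during the initial descent. Geometric schedules, data-dependent weights and biased MCMC batches are not covered.

## References

A. Bietti and J. Mairal. Stochastic optimization with variance reduction for infinite datasets with finite sum structure. *NIPS*, 2017.

A. Dieuleveut, G. Fort, E. Moulines and H.-T. Wai. Stochastic approximation beyond gradient for signal processing and machine learning. arXiv:2302.11147, 2023.

G. Fort and E. Moulines. Convergence of the Monte Carlo expectation maximization for curved exponential families. *Ann. Statist.*, 31, 2003.

P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[KM] B. Karimi and E. Moulines. MISSO: Minimization by Incremental Stochastic Surrogate for large-scale nonconvex Optimization.

B. Karimi, H.-T. Wai, E. Moulines and P. Li. Minimization by incremental stochastic surrogate optimization for large scale nonconvex problems. *ALT*, PMLR 167:606–637, 2022.

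E. Kuhn, C. Matias and T. Rebafka. Properties of the stochastic approximation EM algorithm with mini-batch sampling. *Stat. Comput.*, 30, 2020.

T. A. Louis. Finding the observed information matrix when using the EM algorithm. *J. R. Stat. Soc. B*, 44, 1982.

J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optim.*, 25, 2015.

R. Neal and G. Hinton. A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, 1998.

B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 30, 1992.

S. Sahu and G. Roberts. On convergence of the EM algorithm and the Gibbs sampler. *Stat. Comput.*, 9, 1999.

## A Proofs

We write $\|\cdot\|_r$ for the $L^r$ norm and $|v|_D^2=v^\top Dv$. Constants $c$ may depend on the instance and the schedule. Recall that $H+G=\mathrm{Id}$.

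### A.1 Proof of Lemma 1

For $y\in(\mathbb R^d)^N$, put $\mu=\sum_iG_iy_i$. Let $T_Iy$ be obtained by replacing $y_i$ with $\mu$ for each $i\in I$. As in the descent argument of Mairal [2015], consider the nonnegative quadratic form

$$\Phi(y)=\min_\vartheta\Big\{|\vartheta|_H^2+\sum_i|\vartheta-y_i|_{G_i}^2\Big\}.$$

The unique minimizer is $\mu$. Using $\mu$ as a trial point after the update gives

$$\Phi(T_Iy)\le\Phi(y)-\sum_{i\in I}|\mu-y_i|^2_{G_i}.\tag{6}$$

Let $Q=\sum_i|\mu-y_i|_{G_i}^2$. From $H\mu=\sum_iG_i(y_i-\mu)$ and Cauchy–Schwarz,

$$|\mu|_H^2\le|\mu|\sqrt Q\le\sqrt\kappa\,|\mu|_H\sqrt Q.$$

Hence $\Phi\le(1+\kappa)Q$. For uniform $I$, (6) now gives

$$\mathbb E\,\Phi(T_Iy)^2\le\Phi(y)\,\mathbb E\,\Phi(T_Iy)\le\Big(1-\frac\alpha{1+\kappa}\Big)\Phi(y)^2.$$

Since $|\mu|^2\le\kappa\Phi$, the norm $\psi(y)=(\sum_i|y_i|^4)^{1/4}$ satisfies

$$\|\psi(T_Iy)\|_4\le(1-\alpha)^{1/4}\psi(y)+p^{1/4}\sqrt{\kappa\Phi(y)}.$$

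For small $\varepsilon>0$, the norm $|y|_*=\sqrt{\Phi(y)}+\varepsilon\psi(y)$ therefore satisfies

$$\big\||T_Iy|_*\big\|_4\le\beta|y|_*\quad\text{for some }\beta<1.\tag{7}$$

Write a solution of (2) as $s_i^k=G_i\tilde y_i^k+\xi_i^k$. Here $\xi_i^k$ is the latest noise of component $i$, and $\tilde y_i^k$ is the value of $x$ just before that noise was drawn. Initially take $\tilde y^0=0$ and $\xi^0=s^0$. Then

$$\tilde y^{k+1}=T_{I_{k+1}}\tilde y^k+J_{I_{k+1}}\sum_i\xi_i^k,\tag{8}$$

where $J_Iv$ has $v$ in the slots $i\in I$ and zero elsewhere.

Without new noise, $\|\xi_i^k\|_4=(1-\alpha)^{k/4}|s_i^0|$. By (7) and (8), $s^k\to0$ geometrically in $L^4$, so $\mathcal T^k\to0$ geometrically. Summing the responses to all past noises gives a series that converges in $L^4$ to a stationary solution. Its covariance solves $\Psi=\mathcal T\Psi+\alpha\operatorname{diag}(\Sigma_i)$. ∎

### A.2 Proof of Theorem 1

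We use three elementary consequences of A3.

- We have $M_K=o(S_K)$ and $K^2=o(S_K)$. The latter holds because $M_k/k\to\infty$.
- If $0\le a_{k+1}\le\beta'a_k+cM_k^{-t}$ with $0\le\beta'<1$ and $t>0$, then $a_k=O(M_k^{-t})$.
- For fixed $j$, comparison with a telescoping sum gives

$$\sum_{k\le K}(M_{k+j}-M_k)M_k^{-1/2}=O(\sqrt{M_K}).\tag{9}$$

#### A.2.1 Linearization

Fix a small $\eta>0$. Choose deterministic $\eta_k\downarrow0$, with $\eta_k\le\eta$, such that almost surely on $\mathcal E$ we have $|\theta^k|\le\eta_k$ eventually. To do so, pick increasing $k_j$ with $\mathbb P(\mathcal E,\ \sup_{k\ge k_j}|\theta^k|>\eta/j)\le2^{-j}$ and apply Borel–Cantelli.

Call iteration $k\ge1$ *good* if $|\theta^{k-1}|\le\eta_{k-1}$. At a good iteration, let $\xi_{i,k},\zeta_{i,k}$ be the variables of A2 for $i\in I_k$. At other iterations, take auxiliary independent $\xi_{i,k}\sim\mathcal N(0,\Sigma_i/M_k)$ and $\zeta_{i,k}=0$. Let $(\mathcal F_k)$ be the filtration generated by the algorithm and these variables. Then $M_k\operatorname{Cov}(\xi_{i,k}\mid\mathcal F_{k-1},I_k)\to\Sigma_i$ uniformly.

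Run (2) from $s^0=0$ with these noises. Let $\Omega_{n,k}\in\mathcal F_k$ be the event that, for all $j\in[n,k]$, we have $|\theta^j|\le\eta_j$ and every function stored at time $j$ comes from a good iteration. Every index is selected infinitely often, so the events $\Omega_n=\bigcap_{k\ge n}\Omega_{n,k}$ increase to $\mathcal E$, up to a null set.

**Lemma 2.** *We have $\|s^k\|_4\le cM_k^{-1/2}$, and $\|1_{\Omega_n}(\theta^k-x^k)\|_2\le c_n/M_k$ for $k\ge n$.*

*Proof.* Let $\xi_i^k,\zeta_i^k$ be the latest variables of component $i$, taken as zero before its first selection. Put $Z_k=\sum_i(|\xi_i^k|+\zeta_i^k)$. Conditioning on the last selection time gives

$$\mathbb EZ_k^4\le c\sum_{t\le k}(1-\alpha)^{k-t}M_t^{-2}\le cM_k^{-2}.$$

The first claim follows from (7) and (8).

Let $y_i^k$ be the point at which the $i$-th stored surrogate was built. Differentiating $g_i(\theta,\theta)=\nabla f_i(\theta)$ shows that $\partial_\theta g_i(0,0)=-G_i$. On $\Omega_{n,k}$ the minimizer $\theta^k$ is interior, and its first-order condition reads

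$$\theta^k=\sum_i(G_iy_i^k+\xi_i^k)+\rho^k,\qquad |\rho^k|\le c\big(|\theta^k|^2+|y^k|^2+|\theta^k|Z_k\big).$$

For small $\eta$, this implies $|\theta^k|\le c(|y^k|+Z_k)$, and then

$$|\rho^k|\le c\eta(|y^k|+Z_k),\qquad |\rho^k|\le c(|y^k|+Z_k)^2,\tag{10}$$

with $c$ independent of $\eta$.

The vector $y^k$ obeys (8) with $\rho^k$ added to $\sum_i\xi_i^k$. By (7) and the first bound in (10), $a_k=\|1_{\Omega_{n,k}}|y^k|_*\|_4$ satisfies

$$a_{k+1}\le(\beta+c\eta)a_k+cM_k^{-1/2}.$$

Choose $\eta$ so that $\beta+c\eta<1$. Then $a_k\le c_nM_k^{-1/2}$, and the second bound in (10) gives $\|1_{\Omega_{n,k}}\rho^k\|_2\le c_n/M_k$.

Finally, $b_k=\|1_{\Omega_{n,k}}|y^k-\tilde y^k|_*\|_2$ satisfies $b_{k+1}\le\beta b_k+c_n/M_k$. Since $\theta^k-x^k=\sum_iG_i(y_i^k-\tilde y_i^k)+\rho^k$, the second claim follows. ∎

#### A.2.2 The driving martingale

Define $\Delta_i^k$ and $\bar\Delta^k$ from $s^k$ as in Section 2.1. Summing (2) over $i$ gives

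$$x^k=(\mathrm{Id}-\alpha H)x^{k-1}+D_k,\qquad D_k=\sum_{i\in I_k}\big(\Delta_i^{k-1}-\bar\Delta^{k-1}+\xi_{i,k}\big).\tag{11}$$

The $D_k$ are martingale differences with $\|D_k\|_4\le cM_k^{-1/2}$. For $i\neq j$ we have $\mathbb P(i,j\in I_k)=\alpha(1-\delta)$. The vectors $\Delta_i-\bar\Delta$ sum to zero, so

$$\mathbb E[D_kD_k^\top\mid\mathcal F_{k-1}]=\frac{\alpha\Sigma+o(1)}{M_k}+\alpha\delta\sum_i(\Delta_i^{k-1}-\bar\Delta^{k-1})(\Delta_i^{k-1}-\bar\Delta^{k-1})^\top.\tag{12}$$

**Lemma 3.** *Let $W_k=M_ks^k(s^k)^\top$. For every $F\in\mathcal F_\infty$,*

$$\mathbb E[1_FW_k]\to\mathbb P(F)\Psi.$$

*Moreover, $S_K^{-1}\sum_{k\le K}M_kW_{k-1}\to\Psi$ in $L^2$.*

*Proof.* The $W_k$ are bounded in $L^2$, and

$$\mathbb E[W_k\mid\mathcal F_{k-1}]=\mathcal TW_{k-1}+\alpha\operatorname{diag}(\Sigma_i)+o_{L^2}(1).\tag{13}$$

Lemma 1 gives the first claim for $F\in\mathcal F_n$. The $L^2$ bound extends it to $\mathcal F_\infty$.

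Next, average (13) with weights $M_k/S_K$. Removing the conditional expectations costs $O(\sqrt{M_K/S_K})$ in $L^2$, by orthogonality. Replacing $W_k$ by $W_{k-1}$ costs $O(M_K/S_K)$, by summation by parts. Inverting $\mathrm{Id}-\mathcal T$ proves the second claim. ∎

#### A.2.3 Proof of (i)

Summation by parts and (9) show that $\sum_{k\le K}M_k(x^k-x^{k-1})$ is $O(\sqrt{M_K})$ in $L^2$. Hence (11) gives

$$\alpha H\sum_{k\le K}M_kx^k=\sum_{k\le K}M_kD_k+o_{L^2}(\sqrt{S_K}).$$

By (12) and Lemma 3, the conditional covariances of the terms $S_K^{-1/2}M_kD_k$ have a sum converging to $\alpha\Gamma$ in probability. Their fourth moments have sum $O(M_K/S_K)$, which gives the Lindeberg condition.

The martingale central limit theorem [Hall and Heyde, 1980, Corollary 3.1] yields stable convergence to $\mathcal N(0,\alpha\Gamma)$. The covariance is constant, so the same limit holds conditionally on $\mathcal E$.

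By Lemma 2, $\sum_{k\le K}M_k(\theta^k-x^k)=O_{\mathbb P}(K)=o_{\mathbb P}(\sqrt{S_K})$ on each $\Omega_n$. Thus $\sqrt{B_K}\,\bar\theta_K$ has a Gaussian limit with covariance $p\alpha^{-1}H^{-1}\Gamma H^{-1}=V_p$. ∎

#### A.2.4 Proof of (ii) and (iii)

Fix $u\ne0$. Put $a_k=w_{K,k}^\top u$, with $a_k=0$ for $k<n_K$. Define $v_{K+1}=0$ and $v_k=a_k+(\mathrm{Id}-\alpha H)v_{k+1}$. By (11),

$$L_K\triangleq\sum_ka_k^\top x^k=\sum_kv_k^\top D_k.$$

Set $\sigma_K^2=\alpha\sum_k|v_k|_\Gamma^2/M_k$. Since $\Gamma\succeq\Sigma\succ0$ and $M_{k+1}/M_k$ is bounded,

$$\sum_k\frac{|v_k|^2+|a_k|^2}{M_k}\le c\sigma_K^2.\tag{14}$$

For each fixed $k$, A3 then gives

$$|v_k|\le c(1-\alpha/\kappa)^{n_K-k}\sqrt{M_{n_K}}\,\sigma_K=o(\sigma_K).\tag{15}$$

*Step 1: the scale $\sigma_K$.* Summing the recursion for $v_k$ gives $\alpha H\sum_kv_k=u-(\mathrm{Id}-\alpha H)v_1$. By Cauchy–Schwarz and (15),

$$|H^{-1}u|_\Gamma\le\sqrt{\alpha S_K}\,\sigma_K+o(\sigma_K).$$

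Therefore $\liminf_KB_K\sigma_K^2\ge u^\top V_pu$.

*Step 2: the nonlinear remainder.* By Lemma 2 and (14), for fixed $n$ and large $K$,

$$\|1_{\Omega_n}(u^\top\hat\theta_K-L_K)\|_2\le c_n\sum_k\frac{|a_k|}{M_k}\le c_n\sigma_K\Big(\sum_{k\ge n_K}\frac1{M_k}\Big)^{1/2}=o(\sigma_K).$$

So $(u^\top\hat\theta_K-L_K)/\sigma_K\to0$ in probability on $\mathcal E$.

*Step 3: conditioning on $\mathcal E$.* Burkholder's inequality and (14) give $\|L_K\|_4\le c\sigma_K$. For $F\in\mathcal F_n$, (12) and Lemma 3 give $M_k\mathbb E[1_FD_kD_k^\top]\to\mathbb P(F)\alpha\Gamma$. The increments after time $n$ are orthogonal on $F$, and finitely many terms are negligible by (15). Hence

$$\mathbb E[1_FL_K^2]/\sigma_K^2\to\mathbb P(F).$$

The $L^4$ bound extends this to $F=\mathcal E$.

For $0<t<u^\top V_pu$, the three steps yield

$$\liminf_K\mathbb E\big[\min(b,B_K(u^\top\hat\theta_K)^2)\mid\mathcal E\big]\ge\liminf_K\mathbb E\big[\min(b,tL_K^2/\sigma_K^2)\mid\mathcal E\big]\ge t-c/b.$$

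Letting $b\to\infty$ and $t\uparrow u^\top V_pu$ proves (ii).

For (iii), $\sqrt{M_K}(\theta^K-x^K)\to0$ in probability on $\mathcal E$ by Lemma 2. The sequence $\sqrt{M_K}x^K$ is bounded in $L^4$, and its second moment given $\mathcal E$ tends to $C_p$ by Lemma 3. ∎

### A.3 Proof of Theorem 2

#### A.3.1 Stationary identities

Work with the stationary solution at time $0$. Write $s_i=G_iy_i+\xi_i$ as in A.1, and put $e_i=x-y_i$, so that $\Delta_i=G_ie_i-\xi_i$.

The stored noises $\xi_i$ are uncorrelated, with covariances $\Sigma_i$. The event that $i$ was last selected at time $t$ depends only on $I_t,\dots,I_0$, and is independent of $x^{t-1}$. Thus $y_i$ has the law of $x$ and is uncorrelated with $\xi_i$.

Let $j\ne i$, and consider one step of the recursion. With probability $\alpha$, the noise $\xi_i$ is redrawn. With probability $\alpha\delta$, it is kept and $y_j$ is replaced by $x$. Otherwise both are kept. Stationarity gives

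$$\mathbb E[y_j\xi_i^\top]=q\,\mathbb E[x\xi_i^\top],\qquad q=\frac\delta{1+\delta}\le\frac12.$$

Substitute this into $x=\sum_j(G_jy_j+\xi_j)$, and set $X_i=(\mathrm{Id}-q(G-G_i))^{-1}$. We obtain $\mathrm{Id}\preceq X_i\preceq(1+\delta)\mathrm{Id}$ and

$$\mathbb E[x\xi_i^\top]=X_i\Sigma_i,\qquad \mathbb E[e_j\xi_i^\top]=(1-q+q1_{j=i})X_i\Sigma_i.\tag{16}$$

Expanding the definition of $R$ now gives

$$R=\Sigma+\sum_iG_i\operatorname{Cov}(e_i)G_i-\sum_i(G_iX_i\Sigma_i+\Sigma_iX_iG_i)-\frac1NHC_pH.\tag{17}$$

The stationary versions of (11) and (12) give

$$HC_p+C_pH-\alpha HC_pH=\Gamma.\tag{18}$$

Finally, let $\mathsf Q=\sum_i\mathbb E|e_i|_{G_i}^2$. Since $y_i$ has the law of $x$,

$$\mathsf Q=2\mathbb E|x|_G^2-2\mathbb E\,x^\top\Big(x-\sum_i\xi_i\Big).$$

Using (16) and the trace of (18), this becomes

$$\mathsf Q=2\sum_i\operatorname{tr}(X_i\Sigma_i)-\operatorname{tr}\Gamma-\alpha\operatorname{tr}(HC_pH).\tag{19}$$

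In particular, $\mathsf Q\le(1+2\delta)\operatorname{tr}\Sigma\le3\operatorname{tr}\Sigma$.

#### A.3.2 The three bounds

By (3), $\Lambda_p-1=\delta\operatorname{tr}(H^{-1}R)/\operatorname{tr}(H^{-1}\Sigma)$.

(i) Clearly $R\succeq0$. Choose $j$ with $\Sigma_j\neq0$, and $i\ne j$. On the event $j\in I_0$, the difference $\Delta_i-\Delta_j$ equals $(\mathrm{Id}-G_j+G_i)\xi_{j,0}$ plus a term independent of $\xi_{j,0}$. The matrix $\mathrm{Id}-G_j+G_i\succeq H$ is invertible. So $\Delta_i-\Delta_j$ is not almost surely zero, and $R\ne0$.

(ii) On random arrays $t=(t_i)$ with average $\bar t$, use the seminorm defined by $[t]^2=\sum_i\mathbb E|t_i-\bar t|^2_{H^{-1}}$. Then

$$[\Delta]^2=\operatorname{tr}(H^{-1}R),\qquad [\xi]^2=(1-1/N)\operatorname{tr}(H^{-1}\Sigma),$$

$$[\Delta+\xi]^2\le\sum_i\mathbb E|G_ie_i|_{H^{-1}}^2\le\kappa\ell\,\mathsf Q\le3\kappa\ell\operatorname{tr}(H^{-1}\Sigma).$$

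Apply the triangle inequality and use $\delta(1-1/N)=1-\alpha$.

(iii) Take the trace of (17), and use $G_i^2\preceq G_i$ and (19):

$$\operatorname{tr}R\le\operatorname{tr}\Sigma-\operatorname{tr}\Gamma+2\sum_i\operatorname{tr}\big((\mathrm{Id}-G_i)X_i\Sigma_i\big)\le-\delta\operatorname{tr}R+2(1+\delta)\operatorname{tr}\Sigma.$$

The last step uses $\|(\mathrm{Id}-G_i)X_i\|\le1+\delta$. Hence $\operatorname{tr}R\le2\operatorname{tr}\Sigma$, which proves (iii). ∎

### A.4 Proof of Theorem 3

Take independent $\vartheta\sim\mathcal N(0,H^{-1})$ and $\epsilon_i\sim\mathcal N(0,G_i)$. Define

$$\hat s_i=G_i\vartheta+\epsilon_i,\qquad \hat x=\sum_i\hat s_i,\qquad \nu=\vartheta-\hat x=H\vartheta-\sum_i\epsilon_i.$$

Then $\mathbb E[\nu\hat s_i^\top]=G_i-G_i=0$, so the Gaussian vector $\nu$ is independent of $\hat s$.

Redrawing $\epsilon_i$ for $i$ in a uniform set $I$ preserves the law of $\hat s$. The redrawn entries are $G_i\hat x+\epsilon_i'+G_i\nu$. By (4), this is a step of (2) plus an uncorrelated term. The covariance $\hat\Psi$ of $\hat s$ therefore satisfies

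$$\hat\Psi\succeq\mathcal T\hat\Psi+\alpha\operatorname{diag}(G_i).$$

The map $(\mathrm{Id}-\mathcal T)^{-1}=\sum_k\mathcal T^k$ preserves positive semidefiniteness, so $\hat\Psi\succeq\Psi$.

Let $\hat\Delta_i=G_i\hat x-\hat s_i$. Then $-\epsilon_i=\hat\Delta_i+G_i\nu$, and $\hat\Delta$ is independent of $\nu$. As $Nd\times Nd$ matrices,

$$\operatorname{Cov}(\Delta)\preceq\operatorname{Cov}(\hat\Delta)\preceq\operatorname{diag}(G_1,\dots,G_N).$$

Applying this inequality to the linear maps $\Delta\mapsto\Delta_i-\bar\Delta$ and $\Delta\mapsto\sum_i\Delta_i$ gives

$$R\preceq(1-1/N)G,\qquad HC_pH\preceq G.$$

In the other direction, $\sum_iG_iX_iG_i\preceq2\ell G$, so (17) gives $R\succeq(1-1/N-4\ell)G$. Therefore

$$(2-\alpha-4\ell)G\preceq\Gamma\preceq(2-\alpha)G,\tag{20}$$

which is the claim for $V_p$.

By (18), $C_p=\alpha\sum_{k\ge0}(\mathrm{Id}-\alpha H)^k\Gamma(\mathrm{Id}-\alpha H)^k$, which is monotone in $\Gamma$. With $G=\mathrm{Id}-H$ in place of $\Gamma$, the sum is $G(2H-\alpha H^2)^{-1}$. This matrix lies between $C_N/(2-\alpha)$ and $C_N=G(2H-H^2)^{-1}$, because

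$$\frac1{2-\alpha}\le\frac{2-h}{2-\alpha h}\le1\qquad(0<h\le1).$$

Together with (20), this proves the claim for $C_p$.

For the last assertion, fix $\lambda\in(0,1)$. Let $z_1\sim\mathcal N(\theta,1)$, and suppose that an observation with law $\mathcal N(z_1,\lambda/(1-\lambda))$ takes the value $0$. Let the other components be independent of $\theta$. Up to terms free of $\vartheta$, the EM surrogate is (5) with $A_1=1$ and $G_1=\Sigma_1=\lambda$.

Only $\Delta_1=-(1-\lambda)x$ is nonzero, so $R=(1-1/N)(1-\lambda)^2C_p$. Equation (18) gives $C_p=\lambda/(1-\lambda^2)$. Thus

$$\Lambda_p=1+(1-\alpha)\frac{1-\lambda}{1+\lambda},$$

which ranges over $(1,2-\alpha)$. ∎

### A.5 Proof of Theorem 4

(i) Theorem 2(iii) gives the upper bound. For the lower bound, take $\Sigma_1=1$, $A_2=1$ and $G_2=\lambda\in(0,1)$, with all other data zero. Then $X_1=(1-q\lambda)^{-1}$, and (17) and (19) give

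$$R=1+\lambda(2X_1-1-\delta R)-(\lambda\alpha+1/N)(1-\lambda)^2C_p.$$

By (18) and $\Gamma\le3$, we have $(1-\lambda)^2C_p\le3(1-\lambda)$. As $\lambda\uparrow1$, $X_1\to1+\delta$. Hence $R\to2$ and $\Lambda_p\to1+2\delta$.

(ii) Let $u_1,u_2$ be the coordinate vectors and $\varsigma_i=(-1)^i$. For $i\le n$, take

$$A_i=\frac{\mathrm{Id}}n,\qquad G_i=\frac1n\begin{pmatrix}1/2&\varsigma_i/2\\ \varsigma_i/2&1-1/\kappa\end{pmatrix},\qquad \Sigma_i=\frac{u_1u_1^\top}n.$$

Let all data vanish for $i>n$. Then $G_i\succeq0$, $\ell\le3/(2n)$, $\|A_i-G_i\|\le1/n$ and $H=\operatorname{diag}(1/2,1/\kappa)$. The noise lies along $u_1$, and we show that random selection carries some of it into the flat direction $u_2$.

Set

$$Y=\sum_{i\le n}\varsigma_iu_2^\top(\Delta_i-\bar\Delta)=\sum_{i\le n}\varsigma_iu_2^\top G_ie_i,\qquad Z=\sum_{j\le n}u_1^\top\xi_j.$$

Then $\mathbb EY^2\le nR_{22}$ and $\mathbb EZ^2=1$. Since $u_2^\top\sum_{i\le n}\varsigma_iG_i=u_1^\top/2$, (16) yields

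$$\mathbb E[YZ]=\frac1n\sum_{j\le n}\Big[\frac{1-q}2\,u_1^\top X_ju_1+q\,\varsigma_ju_2^\top G_jX_ju_1\Big]\ge\frac14-\frac3{2n}\ge\frac18.$$

Thus $R_{22}\ge1/(64n)$. As $\operatorname{tr}(H^{-1}\Sigma)=2$, we get $\Lambda_p-1\ge\delta\kappa R_{22}/2\ge\delta\kappa/(128n)$. ∎

The matrix $R$ is linear in the $\Sigma_i$. Adding a small multiple of $\mathrm{Id}$ to $\Sigma_1$ therefore makes $\Sigma$ nonsingular while changing $\Lambda_p$ arbitrarily little.

### A.6 Proof of Proposition 1

Let $m=N/p$. Suppose $\Phi$ stays constant during a full noiseless cycle. By (6) and uniqueness of the minimizer, $\mu$ does not move and every term of $Q$ vanishes. Hence $\Phi=0$. By compactness of the unit sphere modulo $\ker\Phi$, a cycle contracts $\Phi$ by a fixed factor.

After one cycle, each $y_i$ is a recent value of $\mu$. So the products of the $T_{I_k}$ decay geometrically. For $\beta<1$ close to $1$, the periodic family of norms

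$$|y|_{*,k}=\sum_{j\ge0}\beta^{-j}|T_{I_{k+j}}\cdots T_{I_{k+1}}y|$$

satisfies $|T_{I_{k+1}}y|_{*,k+1}\le\beta|y|_{*,k}$. Stored noises have age less than $m$. The proof of Lemma 2 therefore applies, with these norms replacing (7).

Write $\approx$ for equality up to $O(\sqrt{M_K})$ in $L^2$. Put $t^k=\sum_{i\in I_k}s_i^k$, with $t^k=0$ for $k\le0$. Then

$$x^k=t^k+\dots+t^{k-m+1},\qquad x^k-x^{k-1}=t^k-t^{k-m}.$$

Let $P=\sum_{k\le K}M_kx^k$, and let $P_a$ be the part of this sum with $k\equiv a\pmod m$. Summation by parts along a residue class, together with (9), gives

$$P_a\approx\sum_{k\le K,\ k\equiv a}M_kx^{k-1}\approx P_{a-1}.$$

Each of these sums is thus $\approx P/m$. Consequently,

$$P\approx m\sum_{k\le K}M_kt^k\approx GP+m\sum_{k\le K}M_k\sum_{i\in I_k}\xi_{i,k}.$$

The last double sum is a martingale whose conditional covariances add up to $(S_K/m)(\Sigma+o(1))$. The central limit theorem and Lemma 2, used as in A.2.3, give the limit covariance $pm\,H^{-1}\Sigma H^{-1}=V_N$. ∎
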